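# Semi-Local Convergence of Derivative-Free Methods: An Exponentially Small Loss in the Kantorovich Condition under Small Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the six-parameter class of iterative methods of Regmi, Argyros, Shakhno and Yarmola in Banach spaces. The first-order divided differences are assumed to be Lipschitz, and also bounded when the nodes contain values of the operator. We prove a semi-local theorem for all parameters, based on two scalar sequences. Suppose that in each node the weights of the iterates have a sum in $[0,1]$, and that the extrapolation $\varepsilon$ and the Steffensen weight $\kappa$ are small. Then the Kantorovich–Potra–Pták condition, strengthened by a margin exponentially small in $1/(\sqrt\varepsilon+\kappa)$, implies convergence. On an explicit parameter set with nonempty interior, no margin is needed and the condition is necessary and sufficient. For purely extrapolated nodes and coinciding initial points, the optimal margin is $2^{-(\pi+o(1))/\sqrt\varepsilon}$ as $\varepsilon\to0$, whereas the usual majorizing sequence needs a margin of order at least $\varepsilon$. For the Kurchatov method with coinciding initial points we reach 92% of the Kantorovich constant.

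**Keywords:** divided difference; Banach space; semi-local convergence; majorizing sequence; Kurchatov method; optimal convergence criterion

**MSC:** 65J15; 47J25; 49M15

## 1. Introduction

Let $X$ be a real Banach space and $F:\Omega\subseteq X\to X$. We are concerned with conditions on the initial data under which an iterative method converges to a solution $x_*$ of
$$F(x)=0. \tag{1}$$
Newton's method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$ needs a derivative at each step. This can be replaced by a divided difference, that is, a bounded linear operator $[x,y;F]$, given for $x,y\in\Omega$, such that $[x,y;F](x-y)=F(x)-F(y)$. Regmi, Argyros, Shakhno and Yarmola [1] considered the class
$$x_{n+1}=x_n-T_n^{-1}F(x_n),\qquad T_n=[G_n,H_n;F], \tag{2}$$
$$G_n=ax_n+bx_{n-1}+cF(x_n),\qquad H_n=dx_n+px_{n-1}+qF(x_n),$$
with real parameters. It contains the Newton, Secant, Kurchatov and Steffensen methods. Their nodes $(G_n,H_n)$ are $(x_n,x_n)$, $(x_n,x_{n-1})$, $(2x_n-x_{n-1},x_{n-1})$ and $(x_n+F(x_n),x_n)$, respectively.

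**Motivation.** Let $L$ be a Lipschitz constant of $T_0^{-1}[\cdot,\cdot;F]$, let $\eta$ bound the first step, and let $\ell$ be the bound on $\|G_0-x_0\|+\|H_0-x_0\|$ given in Section 2. For the Newton and Secant methods, the best criterion in these data is
$$L\ell+2\sqrt{L\eta}\le1, \tag{3}$$
due to Kantorovich [2] and to Potra and Pták [3]. Newton-like methods were treated in [4,5], Secant-type methods in [6,7], and Kurchatov-type methods in [8–10].

Theorem 1 of [1] addresses the whole class, but it has two limitations. First, its condition $(R_3)$ forces $|a|+|b|+\lambda|c|\le1$, where $\lambda$ is a center-Lipschitz constant of $F$. This excludes the Kurchatov and Steffensen methods. Second, it bounds $\|x_n-x_0\|$ by the sum of the step lengths. An overshoot and its later correction are then both counted, although they cancel. The resulting loss in (3) is linear in the amount of extrapolation (Remark 1).

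**Novelty.** We compare (2) with a second member of the class and majorize the distance between the two iterations separately. This gives Theorem 1, valid for all parameters. To describe its consequences, let $\mu=a+b$ and $\nu=d+p$ belong to $[0,1]$, let $\lambda$ bound the divided differences, and put
$$\varepsilon=\operatorname{dist}(b,[0,\mu])+\operatorname{dist}(p,[0,\nu]),\quad \kappa=\lambda(|c|+|q|),\quad \delta=\sqrt{1-\frac{4L\eta}{(1-L\ell)^2}} . \tag{4}$$
Thus $\delta$ measures the margin in (3). Put also $\theta=2-\mu-\nu$. We prove the following when $\Omega$ contains the ball of radius $3/(2L)$ about $x_0$.

- Method (2) converges if (3) holds and $\max\{\delta,\theta/2\}\ge 8\cdot2^{-1/(10\sqrt\varepsilon+100\kappa)}$ (Theorem 2).
- If $\theta>0$ and $\varepsilon,\kappa$ satisfy an explicit smallness condition, then (3) is necessary and sufficient for convergence on all problems with the given bounds (Theorem 3).
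- If $\mu=\nu=1$, $b,p\le0$, $c=q=0$ and $x_{-1}=x_0$, then the optimal bound on $4L\eta$ is $1-2^{-(\pi+o(1))/\sqrt\varepsilon}$ as $\varepsilon\to0$ (Theorem 4).

The case $\varepsilon=\kappa=0$ is the classical majorant argument [3,4]. Comparing a perturbed iteration with an exact one is an old device of rounding error analysis [11,12]. Ferreira and Svaiter [13] use a different pair of scalar sequences for inexact Newton methods, with a tolerance that vanishes on the boundary of (3). The factor $\pi/\sqrt\varepsilon$ comes from the familiar slow passage near a parabolic fixed point [14].

Section 2 studies the scalar sequences, and Section 3 proves convergence. Optimality is treated in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2. Majorizing Sequences

Let $L,\eta>0$ and $L_0,\lambda,h,\eta_0,\bar\eta\ge0$. For arbitrary real $a,b,c,d,p,q$, set
$$\mu=a+b,\quad \nu=d+p,\quad \theta=|1-\mu|+|1-\nu|,$$
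$$A=|a|+|d|,\quad B=|b|+|p|,\quad C=|c|+|q|,\quad \kappa=\lambda C,$$
$$\ell=\theta\bar\eta+Bh+C\eta_0,\qquad \omega=\min\{|1-a|-|a|,\ |1-d|-|d|\}\in[-1,1].$$
Choose *comparison parameters* $\tilde a,\tilde b,\tilde c,\tilde d,\tilde p,\tilde q$ with $\tilde a+\tilde b=\mu$ and $\tilde d+\tilde p=\nu$. Define $\tilde A,\tilde B,\tilde C$ from them as above, and put
$$E=|b-\tilde b|+|p-\tilde p|,\qquad E'=|c-\tilde c|+|q-\tilde q|.$$

Start from $t_0=0$, $\sigma_0=\eta$, $\gamma_0=\ell$ and $\zeta_0=\zeta_1=0$. For $n\ge1$ define
$$
\begin{aligned}
t_n&=t_{n-1}+\sigma_{n-1},\quad r_n=L(\sigma_{n-1}+\gamma_{n-1})\sigma_{n-1},\quad \rho_n=\min\{\lambda r_n,\ \eta_0+\lambda t_n\},\\
\gamma_n&=\theta(\bar\eta+t_{n-1})+(|1-\tilde a|+|1-\tilde d|)\sigma_{n-1}+\tilde C\rho_n,\\
m_n&=(|\mu|+|\nu|)t_{n-1}+\tilde A\sigma_{n-1}+Bh+\tilde C\lambda t_n+E'\eta_0,\\
\sigma_n&=\frac{r_n}{1-L_0m_n},
\end{aligned}\tag{5}
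$$
and
$$
\begin{aligned}
e_n&=E\sigma_{n-1}+E'\rho_n+(A+\kappa)\zeta_n+B\zeta_{n-1},\\
\zeta_{n+1}&=L\,\frac{e_n\sigma_n+(\gamma_n+e_n+\omega\zeta_n)\zeta_n}{1-L_0(m_n+e_n)}.
\end{aligned}\tag{6}
$$
The sequence $\{t_n\}$ will majorize the comparison method, and $\{\zeta_n\}$ will bound its distance from (2). We call these sequences *admissible* if
$$L_0(m_n+e_n)<1\quad(n\ge1),\qquad t_*=\lim t_n<\infty,\qquad \zeta_n\to0.$$
In that case $R=\sup_{n\ge1}(t_n+\zeta_n+\gamma_n+e_n)$ is finite.

Two choices of the comparison parameters will be used.

- In the *trivial choice* they equal the original parameters. Then $e_n=\zeta_n=0$.
- The *projected choice* is defined when $\mu,\nu\in[0,1]$. Here $\tilde c=\tilde q=0$, $\tilde b$ is the point of $[0,\mu]$ nearest to $b$, and $\tilde p$ is the point of $[0,\nu]$ nearest to $p$. Then $E=\varepsilon$, $E'=C$ and $\tilde A+\tilde B=2-\theta$.

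In Lemmas 1–3 we assume $\mu,\nu\in[0,1]$, $L_0=L$ and (3), and we use the projected choice.

**Lemma 1.** *Measure $t_n,\sigma_n,\gamma_n,\rho_n,e_n,\zeta_n,\bar\eta$ in the unit $(1-L\ell)/L$, keeping the same letters. Put*
$$v_n=\tfrac12-t_n,\qquad \beta_n=2v_n+\gamma_n,\qquad D=\theta(\tfrac12+\bar\eta).$$
*Then $v_n>0$, $v_n\downarrow\delta/2$, and*
$$\sigma_n=\frac{v_n^2-\delta^2/4}{\beta_n}\le\frac{v_n}2\le v_{n+1}. \tag{7}$$
*For $n\ge1$,*
$$\beta_n-D=\tilde Av_n+\tilde Bv_{n-1}\le4v_n. \tag{8}$$
*The denominator in (6) is positive exactly when $e_n<\beta_n$, and*
$$e_n\le\varepsilon\sigma_{n-1}+\kappa v_n^2+(\tilde A+\varepsilon+\kappa)\zeta_n+(\tilde B+\varepsilon)\zeta_{n-1}, \tag{9}$$
$$\zeta_{n+1}=\frac{e_n\sigma_n+(\gamma_n+e_n+\omega\zeta_n)\zeta_n}{\beta_n-e_n}. \tag{10}$$

**Proof.** Work first in the original units, with $m_0=0$ and $r_0=\eta$. From (5),
$$\gamma_n=\theta(\bar\eta+t_n)+\tilde B\sigma_{n-1}\quad(n\ge1),\qquad m_n+\gamma_n=2t_n+\ell\quad(n\ge0). \tag{11}$$
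Let $f(t)=Lt^2-(1-L\ell)t+\eta$. Then $1-Lm_n=-f'(t_n)+L\gamma_n$. If $r_n=f(t_n)$, then
$$f(t_{n+1})=r_n+f'(t_n)\sigma_n+L\sigma_n^2=L(\gamma_n+\sigma_n)\sigma_n=r_{n+1}.$$
So $r_n=f(t_n)$ for as long as (5) is defined.

After the change of unit, $1-Lm_n=(1-L\ell)\beta_n$. We obtain the equality in (7), formula (10), and
$$\rho_n\le\lambda(1-L\ell)(v_n^2-\delta^2/4)\le\lambda v_n^2.$$
Suppose that $v_n>0$ and $v_n\ge\delta/2$, as is true for $n=0$. Since $\beta_n\ge2v_n\ge v_n+\delta/2$, we have $0\le\sigma_n\le\min\{v_n/2,\ v_n-\delta/2\}$. By induction, (5) is always defined and (7) holds. The numbers $\beta_n$ are bounded and $\sigma_n\to0$, so $v_n\to\delta/2$.

Formula (8) follows from (11) and $v_{n-1}\le2v_n$. Finally, (9) follows from $A\le\tilde A+\varepsilon$ and $B\le\tilde B+\varepsilon$. □

**Lemma 2.** *Let $9\varepsilon+3\kappa\le0.01$, $0\le W\le0.01$ and $n\ge1$. In the units of Lemma 1, suppose that $e_j<\beta_j$ for $1\le j<n$ and that $\zeta_j\le Wv_j$ for $j=n-1,n$. Put $\chi=\varepsilon(1+3W)+\kappa(v_n+W)$.*

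*(a) We have $e_n\le0.042\,v_n$ and*
$$(\beta_n-e_n)(\zeta_{n+1}-Wv_{n+1})\le v_n^2\left[0.52\chi+9W^2-W\left(\frac D{\beta_n}+\frac{\delta^2}{4v_n^2}\right)\right]. \tag{12}$$

*(b) If also $v_n\le\max\{D,\delta\}$, then $\zeta_j\le0.01v_j$ for all $j\ge n$, and the sequences are admissible.*

**Proof.** (a) We omit the index $n$. Since $v\le1/2$,
$$\chi\le1.03\varepsilon+0.51\kappa\le0.0017.$$
By (7)–(9),
$$e\le W(\beta-D)+\chi v\le(4W+\chi)v\le0.042v. \tag{13}$$
Use (10), $\omega\le1$, $v_{n+1}=v-\sigma$ and $\beta-\gamma=2v$. The left side of (12) is at most
$$
\begin{aligned}
&e\sigma+(\gamma+e+Wv)Wv-W(\beta-e)(v-\sigma)\\
&\qquad=(1-W)e\sigma+W(\beta\sigma-2v^2+2ev+Wv^2).
\end{aligned}
$$
Drop the term $-We\sigma$. Apply the first bound in (13) to $e\sigma$ and the second to $2ev$. Since $\beta\sigma=v^2-\delta^2/4$, the result is at most
$$\chi v\sigma+W(9W+2\chi)v^2-W(\delta^2/2+D\sigma).$$
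Now $\sigma\le v/2$. Also, $D\le\beta$ gives $\delta^2/2+D\sigma\ge\delta^2/4+Dv^2/\beta$. This proves (12).

(b) We may take $W=0.01$. If $v\le D$, then $D/\beta\ge1/5$ by (8). If $v\le\delta$, then $\delta^2/(4v^2)\ge1/4$. In both cases the bracket in (12) is at most
$$0.52\cdot0.0017+0.0009-0.002<0.$$
As $v_j$ decreases, induction gives $\zeta_j\le0.01v_j$ and $e_j\le0.042v_j$ for all $j\ge n$.

If $\delta=0$, this already shows that $\zeta_j\to0$. If $\delta>0$, then (10) and $2e_j+\zeta_j\le v_j$ give
$$\zeta_{j+1}\le\sigma_j+(1-v_j/\beta_j)\zeta_j.$$
Here $\sigma_j\to0$ and $v_j/\beta_j$ is bounded away from zero. Hence $\zeta_j\to0$. □

**Lemma 3.** *Suppose that $\varepsilon=\kappa=0$, or that $\max\{\delta,\theta\}>0$ and*
$$\varepsilon\Lambda^2+\kappa\Lambda\le\frac1{100},\qquad \Lambda=\log_2\frac8{\max\{\delta,\theta/2\}}. \tag{14}$$
*Then the sequences are admissible, and $R\le3/(2L)$ in the original units.*

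**Proof.** If $\varepsilon=\kappa=0$, then $e_n=\zeta_n=0$, and Lemma 1 gives admissibility.

Assume (14). Since $\Lambda\ge3$, we have $9\varepsilon+3\kappa\le0.01$. Let $N\ge1$ be the first index with $v_N\le\max\{D,\delta\}$. It exists by Lemma 1. By Lemma 2(b), it suffices to prove
$$W_n:=\max_{j\le n}\frac{\zeta_j}{v_j}\le\overline W:=\frac1{100\Lambda}\qquad(1\le n\le N).$$
As $W_1=0$, we may assume $N>1$.

We have $v_N>\max\{D,\delta\}/2$ and $D\ge\theta/2$. Also $s-1\le\log_2s$ on $[1,2]$. Therefore
$$\sum_{n=1}^{N-1}\frac{\sigma_n}{v_{n+1}}\le\log_2\frac{v_1}{v_N}\le\Lambda,\qquad \sum_{n=1}^{N-1}\frac{v_n\sigma_n}{v_{n+1}}\le2\sum_{n=1}^{N-1}\sigma_n\le1.$$
For $1\le n<N$ we have $v_n>\delta$, so $v_n^2\le\frac43\beta_n\sigma_n$. While $W_n\le\overline W$, Lemma 2(a) with $W=W_n$ gives $\beta_n-e_n\ge0.979\beta_n$ and
$$W_{n+1}\le W_n+1.4\frac{\sigma_n}{v_{n+1}}\left[0.52\big(1.03\varepsilon+\kappa v_n+\kappa\overline W\big)+9\overline W^2\right].$$
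Sum these inequalities, and use $\overline W\Lambda=0.01$ and $\varepsilon\Lambda+\kappa\le\overline W$. This gives
$$W_{n+1}\le1.4\left[0.536(\varepsilon\Lambda+\kappa)+0.09\overline W\right]<\overline W,$$
which completes the induction.

In all cases $\zeta_n+e_n\le v_n$. In the original units this reads $t_n+\zeta_n+e_n\le(1-L\ell)/(2L)$. By (11), $\gamma_n\le2t_n+\ell\le1/L$. Hence $R\le3/(2L)$. □

**Remark 1.** The trivial choice cannot give such a result. Let $\mu=\nu=1$, $c=q=h=0$ and $L_0=L=1$, and take $\varepsilon$ from (4). For the trivial choice, $m_n+\gamma_n=2t_n+2\varepsilon\sigma_{n-1}$. With $f(t)=t^2-t+\eta$, we get $r_1=f(t_1)$ and
$$r_{n+1}-f(t_{n+1})=r_n-f(t_n)+2\varepsilon\sigma_{n-1}\sigma_n\qquad(n\ge1).$$
Admissibility thus forces $\frac14-\eta\ge-f(t_*)\ge2\varepsilon\sigma_0\sigma_1\ge2\varepsilon\eta^3$. For general $L$, this is the linear loss
$$1-4L\eta\ge8\varepsilon(L\eta)^3. \tag{15}$$

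## 3. Semi-Local Convergence

Write $U[x,r]$ for the closed ball with center $x$ and radius $r$. We use the following conditions.

**(A1)** The points $x_{-1},x_0,G_0,H_0$ lie in $\Omega$, the operator $T_0$ is invertible, and
$$\|x_0-x_{-1}\|\le h,\quad \|T_0^{-1}F(x_0)\|\le\eta,\quad \|F(x_0)\|\le\eta_0,\quad \|x_0\|\le\bar\eta.$$

**(A2)** For all $x,y,x',y'\in\Omega$,
$$\|T_0^{-1}([x,y;F]-T_0)\|\le L_0(\|x-G_0\|+\|y-H_0\|),$$
$$\|T_0^{-1}([x,y;F]-[x',y';F])\|\le L(\|x-x'\|+\|y-y'\|).$$

**(A3)** If $C+\tilde C>0$, then $\|[x,y;F]\|\le\lambda$ for all $x,y\in\Omega$.

One may always take $L_0=L$ in (A2).

**Theorem 1.** *Let (A1)–(A3) hold. Suppose that, for the chosen comparison parameters, the sequences (5) and (6) are admissible and $U[x_0,R]\subseteq\Omega$. Then method (2) is well defined and converges to a solution $x_*\in U[x_0,t_*]$ of (1). For all $n\ge0$,*
$$\|x_n-x_0\|\le t_n+\zeta_n,\qquad \|x_n-x_*\|\le t_*-t_n+\zeta_n. \tag{16}$$

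**Proof.** Put $y_0=x_0$, $\tilde G_0=G_0$ and $\tilde H_0=H_0$. For $n\ge1$ let
$$\tilde G_n=\tilde ay_n+\tilde by_{n-1}+\tilde cF(y_n),\qquad \tilde H_n=\tilde dy_n+\tilde py_{n-1}+\tilde qF(y_n).$$
For $n\ge0$ let
$$\tilde T_n=[\tilde G_n,\tilde H_n;F],\quad s_n=-\tilde T_n^{-1}F(y_n),\quad y_{n+1}=y_n+s_n,\quad z_n=x_n-y_n.$$
We show by induction that these objects exist and that
$$\|\tilde G_n-y_n\|+\|\tilde H_n-y_n\|\le\gamma_n,\qquad \|s_n\|\le\sigma_n,\qquad \|z_{n+1}\|\le\zeta_{n+1}. \tag{17}$$
For $n=0$ we have $z_1=0$ and $G_0-x_0=(\mu-1)x_0-b(x_0-x_{-1})+cF(x_0)$, with a similar formula for $H_0$. So (17) follows from (A1).

Let $n\ge1$, and assume (17) for all smaller indices. Then $\|y_n-x_0\|\le t_n$ and $\|x_n-x_0\|\le t_n+\zeta_n$, so both points lie in $\Omega$. The identity
$$F(y_n)=([y_n,y_{n-1};F]-\tilde T_{n-1})s_{n-1}$$
gives $\|T_0^{-1}F(y_n)\|\le r_n$. If $C+\tilde C>0$, then (A3) gives $\|F(y_n)\|\le\rho_n$ and $\|F(x_n)-F(y_n)\|\le\lambda\zeta_n$. Otherwise these two bounds are not needed.

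Next,
$$
\begin{aligned}
y_n-\tilde G_n&=(1-\mu)y_{n-1}+(1-\tilde a)s_{n-1}-\tilde cF(y_n),\\
\tilde G_n-G_0&=\mu(y_{n-1}-x_0)+\tilde as_{n-1}+b(x_0-x_{-1})\\
&\qquad+\tilde c(F(y_n)-F(x_0))+(\tilde c-c)F(x_0),\\
G_n-\tilde G_n&=az_n+bz_{n-1}+(\tilde b-b)s_{n-1}\\
&\qquad+c(F(x_n)-F(y_n))+(c-\tilde c)F(y_n).
\end{aligned}
$$
Analogous identities hold for the second node. Adding the estimates for the two nodes gives the first inequality in (17), together with
$$\|\tilde G_n-G_0\|+\|\tilde H_n-H_0\|\le m_n,\qquad \|G_n-\tilde G_n\|+\|H_n-\tilde H_n\|\le e_n. \tag{18}$$
In particular, all four nodes lie in $U[x_0,R]$. By (A2) and the Banach lemma, $\tilde T_n$ and $T_n$ are invertible, and
$$\|\tilde T_n^{-1}T_0\|\le\frac1{1-L_0m_n},\qquad \|T_n^{-1}T_0\|\le\frac1{1-L_0(m_n+e_n)}. \tag{19}$$
Hence $\|s_n\|\le\sigma_n$.

To estimate $z_{n+1}$, write $G_n-x_n=(\tilde G_n-y_n)+(G_n-\tilde G_n-z_n)$. In the second bracket the coefficient of $z_n$ is $a-1$ instead of $a$. Thus
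$$\|G_n-x_n\|+\|H_n-y_n\|\le\gamma_n+e_n+(|1-a|-|a|)\zeta_n.$$
The same bound, with $d$ in place of $a$, holds for $\|G_n-y_n\|+\|H_n-x_n\|$. Therefore one of the operators $S=[x_n,y_n;F]$ and $S=[y_n,x_n;F]$ satisfies
$$\|T_0^{-1}(T_n-S)\|\le L(\gamma_n+e_n+\omega\zeta_n). \tag{20}$$
For either operator, $F(x_n)=F(y_n)+Sz_n=-\tilde T_ns_n+Sz_n$. Consequently
$$T_nz_{n+1}=T_nz_n-F(x_n)-T_ns_n=(T_n-S)z_n+(\tilde T_n-T_n)s_n.$$
Now (A2) and (18)–(20) give $\|z_{n+1}\|\le\zeta_{n+1}$. This completes the induction.

The sequence $\{y_n\}$ is Cauchy, and its limit satisfies $\|y_n-x_*\|\le t_*-t_n$. By (A2), the divided differences are bounded on $U[x_0,R]$, so $F$ is continuous there. Since $r_n\le\sigma_n\to0$, we get $F(x_*)=0$. Finally, $\|z_n\|\le\zeta_n\to0$ gives (16) and $x_n\to x_*$. □

**Remark 2.** For the trivial choice, $\zeta_n=0$ and
$$m_n\le(A+\kappa)t_n+Bt_{n-1}+Bh,$$
$$\gamma_n\le(|1-a|+|1-d|)\sigma_{n-1}+\kappa t_n+\theta t_{n-1}+\theta\bar\eta+C\eta_0.$$
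The second bound also holds for $n=0$ if $\sigma_{-1}$ and $t_{-1}$ are read as $h$. The right sides are the bounds derived in formulas (22), (23) and (27) of [1]. (The constants printed in Section 2 of [1] differ slightly, and we compare with the derived ones.) By induction, our steps $\sigma_n$ do not exceed the steps generated by those bounds.

With the trivial choice and $\rho_n=\eta_0+\lambda t_n$, the proof needs (A2) and (A3) only in the restricted form $(R_2)$ of [1]. The ball serves only to keep the iterates and nodes in $\Omega$, which is the role of $(R_3)$ and $(R_4)$ there. So this case of the proof recovers Theorem 1 of [1]. Other choices use the classical Lipschitz condition in full.

**Theorem 2.** *Let $a+b,\ d+p\in[0,1]$, and use the projected choice. Assume (A1)–(A3) with $L_0=L$, and let $U[x_0,3/(2L)]\subseteq\Omega$. Suppose that*
$$L\ell+2\sqrt{L\eta}\le1$$
*and that either $\varepsilon=\kappa=0$ or (14) holds. Then the conclusions of Theorem 1 hold, with*
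$$t_*=\frac{(1-L\ell)(1-\delta)}{2L}.$$
*For $\varepsilon+\kappa>0$, condition (14) holds in particular when*
$$\max\{\delta,\theta/2\}\ge8\cdot2^{-1/(10\sqrt\varepsilon+100\kappa)}. \tag{21}$$

**Proof.** Combine Lemmas 1 and 3 with Theorem 1. Inequality (21) says that $10\sqrt\varepsilon\Lambda+100\kappa\Lambda\le1$. This implies $100\varepsilon\Lambda^2+100\kappa\Lambda\le1$. □

## 4. Optimality of the Criteria

We first give a set of methods for which the criterion is exact. For each $\lambda>0$ this set has nonempty interior in $\mathbb R^6$. For instance, it contains a neighborhood of $a=b=d=p=1/4$, $c=q=0$.

**Theorem 3.** *Let $\mu,\nu\in[0,1]$, $\theta>0$ and $\lambda>0$, and suppose that*
$$\varepsilon\log_2^2(16/\theta)+\kappa\log_2(16/\theta)\le1/100.$$
*Fix $L,\ell,\eta>0$. Consider all problems that satisfy (A1)–(A3) with these constants, with $L_0=L$ and $U[x_0,3/(2L)]\subseteq\Omega$. Method (2) converges to a solution for all these problems if and only if $L\ell+2\sqrt{L\eta}\le1$.*

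**Proof.** Since $\Lambda\le\log_2(16/\theta)$, sufficiency follows from Theorem 2.

For necessity we adapt the classical quadratic example. If (3) fails, choose $0\le\ell'<\min\{\ell,1/L\}$ with $L\ell'+2\sqrt{L\eta}>1$. Take $X=\mathbb R$, $x_{-1}=x_0=\ell'/\theta$ and $\Omega=U[x_0,3/(2L)]$. For $s>0$ put $\ell_s=\ell'-(c+q)s\eta$ and
$$F(x_0+t)=s\left(Lt^2-(1-L\ell_s)t+\eta\right),$$
with the usual divided difference. Then $2x_0-G_0-H_0=\ell_s$, so $T_0=-s$. For small $s$, conditions (A1)–(A3) hold with $h=0$, $\eta_0=s\eta$ and $\bar\eta=(\ell-C\eta_0)/\theta$. Also $(1-L\ell_s)^2<4L\eta$, so $F$ has no zero. □

For $\theta=0$ a margin can be unavoidable. Consider the methods with
$$T_n=\big[x_n+|b|(x_n-x_{n-1}),\ x_n+|p|(x_n-x_{n-1});F\big],\qquad x_{-1}=x_0. \tag{22}$$
They correspond to $\mu=\nu=1$, $b,p\le0$ and $c=q=0$. Thus $\varepsilon=|b|+|p|$, and we take $h=\ell=0$.

Let $K(b,p)$ be the supremum of the numbers $K$ with the following property. In every Banach space, method (22) is well defined and converges to a solution whenever (A1) and (A2) hold with $L_0=L$, $U[x_0,3/(2L)]\subseteq\Omega$ and $4L\eta\le K$.

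**Theorem 4.** *As $\varepsilon=|b|+|p|\to0^+$, uniformly for $b,p\le0$,*
$$1-K(b,p)=2^{-(\pi+o(1))/\sqrt\varepsilon}.$$

**Proof.** By scaling, let $L=1$. For the projected choice we have $\gamma_n=0$, $\beta_n=2v_n$, $\tilde A=2$, $\tilde B=0$ and $\omega=-1$. With $\xi_n=\delta^2/(4v_n^2)$, formulas (5) and (7) give
$$\sigma_n=\tfrac12v_n(1-\xi_n),\qquad v_{n+1}=\tfrac12v_n(1+\xi_n),\qquad \sigma_{n-1}^2=2v_n\sigma_n. \tag{23}$$
Fix $\tau\in(0,\pi/2)$. Throughout, $\varepsilon$ is small enough in terms of $\tau$.

*Step 1: convergence.* Let $M=\lfloor(\pi/2-\tau)/\sqrt\varepsilon\rfloor$, $\delta=2^{-M}$ and $4\eta=1-\delta^2$. Since
$$v_{n+1}-\frac\delta2=\frac{(v_n-\delta/2)^2}{2v_n}\le\frac12\left(v_n-\frac\delta2\right),$$
we have $v_M\le\delta$.

Suppose that $\zeta_j\le Wv_j$ for $j\le n$, where $W\le0.01$, and put $\chi=\varepsilon(1+3W)$. By (9), $e_n\le(2W+\chi)v_n$ and $e_n-\zeta_n\le(W+\chi)v_n$. Then (7) and (10) yield
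$$\frac{\zeta_{n+1}}{v_{n+1}}\le\frac{W+\chi/2+W(W+\chi)}{1-W-\chi/2}=W+\frac{2W^2+\frac\varepsilon2(1+3W)^2}{1-W-\chi/2}. \tag{24}$$
Choose $k>1$ with $k(\pi/2-\tau)<\pi/2$, and let
$$V(s)=\tfrac12\sqrt\varepsilon\tan(k\sqrt\varepsilon\,s).$$
On $[0,M]$ this function is convex, is $O(\sqrt\varepsilon)$, and satisfies $V'=k(2V^2+\varepsilon/2)$. For $W=V(n)$ and $n<M$, the right side of (24) is therefore at most $V(n)+V'(n)\le V(n+1)$.

By induction, $\zeta_j\le V(M)v_j\le0.01v_j$ for $j\le M$. Lemma 2(b) gives admissibility, and $R\le3/2$ as in Lemma 3. Since $\eta$ is only an upper bound in (A1), Theorem 1 shows that
$$1-K(b,p)\le4^{-\lfloor(\pi/2-\tau)/\sqrt\varepsilon\rfloor}. \tag{25}$$

*Step 2: a scalar recursion that breaks down.* Now let $M=\lceil(\pi/2+\tau)/\sqrt\varepsilon\rceil$, $\delta=\varepsilon2^{-M}$ and $4\eta=1-\delta^2$. Since $v_n\ge2^{-n-1}$, we have $\xi_n\le\varepsilon^2$ for $n\le M$.

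Set $\phi_0=\phi_1=0$, and for $n\ge1$ put
$$j_n=\varepsilon(\sigma_{n-1}+\phi_n-\phi_{n-1}),\qquad \Delta_n=2v_n-2\phi_n-j_n.$$
As long as $n\le M$ and $\Delta_n>0$, define $\phi_{n+1}$ by
$$\Delta_n(\sigma_n+\phi_{n+1})=\sigma_{n-1}^2+\phi_n(\phi_n+j_n). \tag{26}$$
By (23), this is equivalent to
$$\Delta_n\phi_{n+1}=(2\phi_n+j_n)\sigma_n+\phi_n(\phi_n+j_n). \tag{27}$$

All $\phi_n$ and $j_n$ so defined are nonnegative. This is clear for $n=1$. If it holds for $n$ and $\Delta_n>0$, then $\phi_n<v_n$, and $\phi_{n+1}\ge0$ by (27). As $\sigma_{n-1}^2\ge v_n^2/2$, formula (26) gives
$$\sigma_n+\phi_{n+1}\ge\frac{v_n^2/2+\phi_n^2}{2(v_n-\phi_n)}\ge\phi_n.$$
The last inequality holds because the form $v^2/2-2v\phi+3\phi^2$ is positive definite. Hence $j_{n+1}\ge0$.

We claim that $\Delta_N\le0$ for some $N\le M$. Suppose not. Then $w_n=\phi_n/v_n\in[0,1)$ for $n\le M$. By (23) and (27),
$$w_{n+1}\ge(1-2\varepsilon^2)\,\frac{w_n+w_n^2+j_n/(2v_n)}{1-w_n}.$$
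We have $\sigma_{n-1}\ge(1-2\varepsilon^2)v_n$ and $v_{n-1}\le2v_n$. If $w_{n-1}\le w_n$, it follows that $j_n/v_n\ge\varepsilon(1-w_n)-2\varepsilon^3$. The last fraction is then at least
$$w_n+\frac\varepsilon2+\frac{2w_n^2-\varepsilon^3}{1-w_n}\ge w_n+2w_n^2+\frac\varepsilon2-2\varepsilon^3.$$
The right side is less than $4$. With $\varepsilon_1=\varepsilon-20\varepsilon^2>0$, induction therefore gives
$$w_{n+1}\ge w_n+2w_n^2+\varepsilon_1/2\qquad(1\le n\le M). \tag{28}$$

By (28) and the subtraction formula for the arctangent, the angle $\arctan(2w_n/\sqrt{\varepsilon_1})$ grows at step $n$ by at least $\arctan\big(\sqrt{\varepsilon_1}/(1+2w_n)\big)$. This angle stays below $\pi/2$. So $w_n\le\varepsilon^{1/4}$ for at most $(\pi/2+o(1))/\sqrt\varepsilon$ indices. After that, $1/w_n$ decreases by at least $2/3$ per step while $w_n<1$, which allows only $O(\varepsilon^{-1/4})$ further indices. The total is less than $M$, a contradiction.

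Let $N$ be the first index with $\Delta_N\le0$. Since $\Delta_1>0$, we have $N\ge2$.

*Step 3: an equation that realizes the recursion.* For $1\le n\le N$ put
$$g_n=\varepsilon(\sigma_{n-1}+\phi_n),\qquad \alpha_{n-1}=\frac{\varepsilon\phi_{n-1}}{\phi_n+g_n}.$$
Since $g_n=j_n+\varepsilon\phi_{n-1}$, we have $\alpha_{n-1}\in[0,1]$, $\alpha_0=0$, and
$$(1-\alpha_{n-1})(\phi_n+g_n)=\phi_n+j_n. \tag{29}$$

Let $X=\mathbb R^{N+1}$ with the $\ell_1$ norm and basis $\mathbf e_0,\dots,\mathbf e_N$. Put
$$\vartheta=\frac1{1-\Delta_N}\in(0,1],\qquad S_i(u)=u_0+\dots+u_{i-1},\qquad \psi_i(s)=\max\{s-\sigma_i,0\}^2.$$
Define $F:X\to X$ by
$$
\begin{aligned}
F_0(u)&=u_0-\eta,\\
F_i(u)&=u_i(1-2S_i(u))-u_{i-1}^2+(2-\alpha_{i-1})\psi_{i-1}(u_{i-1})-\alpha_i\psi_i(u_i)\quad(0<i<N),\\
F_N(u)&=u_N(1-2\vartheta S_N(u)).
\end{aligned}
$$
This map is $C^1$ and piecewise quadratic, with $F(0)=-\eta\mathbf e_0$ and $F'(0)=I$. Its second derivatives are as follows.

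- For $i<m$, $\partial_i\partial_mF$ equals $-2\mathbf e_m$ if $m<N$, and $-2\vartheta\mathbf e_N$ if $m=N$.
- For $i<N$, $\partial_i^2F$ equals $-2\mathbf e_{i+1}$ where $u_i<\sigma_i$, and $2(1-\alpha_i)\mathbf e_{i+1}-2\alpha_i\mathbf e_i$ where $u_i>\sigma_i$. The terms in $\mathbf e_{i+1}$ are absent for $i=N-1$. Finally, $\partial_N^2F=0$.

All these vectors have norm at most $2$. Hence $F'$ has Lipschitz constant at most $2$ in the $\ell_1$ operator norm. The divided difference
$$[x,y;F]=\int_0^1F'(y+s(x-y))\,ds$$
is lower triangular. With $x_{-1}=x_0=0$, conditions (A1) and (A2) hold for $L_0=L=1$.

We show that, unless an earlier $T_n$ is singular,
$$x_n=\sum_{i<n}\sigma_i\mathbf e_i+\phi_n\mathbf e_{n-1}\qquad(1\le n\le N). \tag{30}$$
This is true for $n=1$. Assume it up to $n$. Then
$$x_n-x_{n-1}=-\phi_{n-1}\mathbf e_{n-2}+(\sigma_{n-1}+\phi_n)\mathbf e_{n-1},$$
where the first term is absent for $n=1$. Both nodes in (22) therefore satisfy $u_i\le\sigma_i$ for $i<n-1$, $u_{n-1}\ge\sigma_{n-1}$, and $u_i=0$ for $i\ge n$. Moreover,
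$$S_n(G_n+H_n)=2t_n+2\phi_n+j_n=1-\Delta_n. \tag{31}$$

Let $n<N$, and write $\alpha=\alpha_{n-1}$. By (23), all components of $F(x_n)$ vanish except possibly
$$F_{n-1}(x_n)=2v_{n-1}\phi_n-\alpha\phi_n^2,\qquad F_n(x_n)=-\sigma_{n-1}^2-2\sigma_{n-1}\phi_n+(1-\alpha)\phi_n^2.$$
In columns $n-1$ and $n$ of $T_n$, all entries vanish except possibly
$$
\begin{aligned}
(T_n)_{n-1,n-1}&=2v_{n-1}+\varepsilon\phi_{n-1}-\alpha(2\phi_n+g_n)=2v_{n-1}-\alpha\phi_n,\\
(T_n)_{n,n-1}&=-2\sigma_{n-1}+(1-\alpha)(2\phi_n+g_n),\\
(T_n)_{n,n}&=\Delta_n.
\end{aligned}
$$
It follows that
$$T_n\big(-\phi_n\mathbf e_{n-1}+(\sigma_n+\phi_{n+1})\mathbf e_n\big)=-F(x_n).$$
Indeed, row $n-1$ is immediate, and row $n$ reduces to (26) by (29). This proves (30).

By (31), the last diagonal entry of $T_N$ is $1-\vartheta(1-\Delta_N)=0$. So the method is not well defined for this equation, and
$$1-K(b,p)\ge\delta^2=\varepsilon^2\,4^{-\lceil(\pi/2+\tau)/\sqrt\varepsilon\rceil}. \tag{32}$$
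Since $\tau$ is arbitrary, (25) and (32) prove the theorem. □

## 5. Numerical Examples

**Example 1.** The constant in (14) is conservative, and for larger $\varepsilon$ it is better to apply Theorem 1 directly. Consider the Kurchatov method, for which $\varepsilon=1$. Take $h=0$, $L_0=L=1$ and $\eta=0.23$. The projected choice is the Secant method. With $\sigma_{-1}=0$, formulas (5) and (6) become
$$\sigma_n=\frac{(\sigma_{n-1}+\sigma_{n-2})\sigma_{n-1}}{1-t_n-t_{n-1}},$$
$$\zeta_{n+1}=\frac{(\sigma_{n-1}+2\zeta_n+2\zeta_{n-1})\sigma_n+(2\sigma_{n-1}+\zeta_n+2\zeta_{n-1})\zeta_n}{1-2t_n-2\zeta_n-2\zeta_{n-1}}.$$
The right sides increase in every argument while the denominators are positive. Rounding upward at each step therefore gives the rigorous bounds in Table 1.

**Table 1.** Upper bounds for the Kurchatov method with $L\eta=0.23$.

| $n$ | $t_n$ | $\sigma_n$ | $\zeta_{n+1}$ |
|---|---|---|---|
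| 1 | 0.23000 | 0.06871 | 0.02927 |
| 2 | 0.29871 | 0.04355 | 0.03029 |
| 3 | 0.34226 | 0.01362 | 0.03843 |
| 4 | 0.35588 | 0.00258 | 0.03476 |
| 5 | 0.35846 | 0.00015 | 0.02986 |

By Lemma 1, $t_n\le t_*=(1-\sqrt{0.08})/2<0.35858$. The recursion then gives $\sigma_n\le0.00015$ for $n\ge5$. If $n\ge6$ and $\zeta_{n-1},\zeta_n\le0.035$, the denominator of $\zeta_{n+1}$ exceeds $0.1428$, and
$$\zeta_{n+1}\le0.74\zeta_n+\sigma_n<0.035.$$
Thus $\zeta_n\to0$, and the sequences are admissible with $R=0.69$.

Consequently, under (A1) and (A2) with $x_{-1}=x_0$, the Kurchatov method converges whenever
$$4L\eta\le0.92,\qquad U[x_0,0.69/L]\subseteq\Omega.$$
No condition on second-order divided differences is used. The inequalities in the argument for $n\ge6$ have slack, so the conclusion persists for sufficiently small $Lh>0$ on a slightly larger ball.

Theorem 1 of [1] does not apply to this method. Even without its condition $(R_3)$, a single sequence fails at $4L\eta=0.84$ when $L_0=L$. Indeed, the trivial choice gives
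$$\sigma_n=\frac{(\sigma_{n-1}+2\sigma_{n-2})\sigma_{n-1}}{1-2t_n}.$$
For $\eta=0.21$ we find $\sigma_1\ge0.076$, $\sigma_2\ge0.088$, $\sigma_3\ge0.083$ and $\sigma_4\ge0.24$, so that $t_5>1/2$.

**Example 2.** Consider (22) with $b=-10^{-6}$ and $p=0$. By (15), the trivial choice with $L_0=L$ requires $1-4L\eta>10^{-7}$. Condition (14) holds as soon as $\Lambda\le100$, that is, for $1-4L\eta\ge2^{-194}$.

## 6. Conclusions

Majorizing a comparison method and the distance from it gives a semi-local theorem for the whole class (2). Let $a+b$ and $d+p$ lie in $[0,1]$, and let $\varepsilon$ and $\kappa$ be small. Then the margin required in the classical condition (3) is exponentially small, and it vanishes on the parameter set of Theorem 3. For the methods (22), the exponent of the optimal margin is determined, including its constant.

We have not determined the optimal constant for the Kurchatov method. Nor have we shown that the dependence on $\kappa$ in (14) is optimal, or that the dependence on $\varepsilon$ is optimal outside the family (22).
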